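# On the critical points of the output entropy of phase-insensitive Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermal inputs minimize the output entropy of a single-mode phase-insensitive Gaussian channel at fixed input entropy. Qi, Wilde and Guha tried to prove this by showing that a Lagrange problem has no other solution. We ask which channels have only Gaussian critical points, and find a threshold at antidegradability. We consider states with all photon-number moments finite, and Lagrange multipliers $0<\lambda<1$. Every non-identity channel that is not antidegradable has non-Gaussian critical points, arbitrarily many at small enough input entropy. For antidegradable channels, on any number of modes, every critical point is a displaced thermal state if the channel is pure loss, if it is entanglement breaking, or if $\lambda$ is at least an explicit constant no larger than $1/2$. This settles the question for all quantum-limited channels. Noisy antidegradable channels that are not entanglement breaking remain open at small $\lambda$. We also show that, for every single-mode channel with an amplifying component, passive critical points are thermal.

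## I. Introduction

A direct way to minimize the output entropy of a channel under an input entropy constraint is to introduce a Lagrange multiplier and solve the stationarity condition. For bosonic Gaussian channels (BGCs), thermal states and their displacements solve it. Qi, Wilde and Guha [1] tried to show that nothing else does, after passing to an infinitesimal channel and to passive inputs. When the channel has an amplifying component, they were left with a second candidate that they could not exclude.

The minimization problem has since been solved by other means, but knowing the minimum does not determine the other stationary points. In this note we keep the channel $\Phi$ finite, allow inputs that are neither passive nor Fock diagonal, and ask: *for which $\Phi$ are all critical points of*

$$L_\lambda(\rho)=S(\Phi(\rho))-\lambda S(\rho)$$

*displaced thermal states?* Critical points, defined in Section III, are states with all photon-number moments finite from which $L_\lambda$ cannot be decreased to first order, for some $0<\lambda<1$. For quantum-limited channels the answer is as follows.

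**Theorem 1.** *Let $\Phi$ be a single-mode quantum-limited phase-insensitive BGC of nonzero gain, other than the identity. All of its critical points are displaced thermal states if and only if $\Phi$ is antidegradable, that is, if and only if it is gauge-contravariant or is a pure-loss channel of transmissivity at most $1/2$.*

For a finite channel, then, the dividing line lies at 50% loss, and not between loss and amplification. Beyond that line there are critical points close to excited Fock states. They exist for noisy channels too, where they have full rank, so they are not a boundary effect. On the antidegradable side we prove uniqueness for any number of modes, with a restriction on $\lambda$ for some noisy channels.

Section II reviews earlier work, and Section III states the results for general phase-insensitive channels. Section IV constructs the non-Gaussian critical points. Section V shows that $L_\lambda$ decreases along a thermalizing flow, and Section VI deduces uniqueness. Section VII treats passive inputs and local minimality, Section VIII treats gauge-contravariant channels, and Section IX lists open problems.

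## II. Background

Classically, Gaussian inputs minimize the output entropy of the additive Gaussian noise channel at fixed input entropy. The proof by Stam and Blachman [2] runs a heat flow and uses an inequality for the Fisher information. Such a proof also gives information on critical points, because it supplies a direction of descent at each non-Gaussian input. König and Smith [3] brought the method to bosonic systems.

For the bosonic problem, De Palma, Trevisan and Giovannetti reduced the single-mode minimization to passive inputs [4]. They solved it for pure loss by a Lagrange analysis of the infinitesimal channel [5], and then for all single-mode phase-insensitive channels [6]. Beigi and Rahimi-Keshari gave another proof through a logarithmic Sobolev inequality [7]. The multimode statement was proved for entanglement-breaking channels by De Palma [8]. A preprint of OpenAI on the entropy photon-number inequality [9] gives it for thermal attenuators. Beigi and Mehrabi [10] treat additive noise, and attenuators in the heating range. These theorems identify the minimum value and do not classify the critical points of $L_\lambda$.

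Less is known locally. Coherent states were shown to satisfy the first-order condition in [11]. Lloyd *et al.* [12] wrote down the Lagrange equations for infinitesimal additive noise and left open whether they have other solutions. Ref. [1], the closest work to ours, studied all infinitesimal gauge-covariant channels on passive inputs. Its unexcluded candidate has super-exponentially decaying eigenvalues. We know of no earlier construction of non-Gaussian critical points of positive entropy for a finite channel, and of no earlier link between this question and antidegradability.

Our uniqueness proof follows the scheme of [2], [3], using the quantum Ornstein–Uhlenbeck semigroup studied by Carlen and Maas [13]. It uses the variational description of monotone metrics that goes back to Petz and to Lesniewski and Ruskai [14]. For pure loss at small $\lambda$ it also uses the concavity of entropy in the transmissivity, due to Lupu-Gladstein *et al.* [15]. The additional step is to compare *different* monotone metrics at the input and at the output, which antidegradability permits.

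## III. Set up and main results

Let $W(\xi)=e^{\xi\hat a^\dagger-\bar\xi\hat a}$ and $\chi_\rho(\xi)=\operatorname{Tr}\rho W(\xi)$. A gauge-covariant BGC acts by

$$\chi_{\Phi(\rho)}(\xi)=\chi_\rho(\sqrt\tau\,\xi)\,e^{-y|\xi|^2/2},\qquad \tau>0,\quad y\ge|1-\tau|. \tag{III.1}$$

We assume $y>0$, which excludes only the identity. With $\xi\in\mathbb C^n$ the same formula defines $\Phi^{\otimes n}$. Put

$$\eta=\frac{1+\tau-y}{2}\le1,\qquad \nu=\frac{y+\tau-1}{2}\ge0,$$

so that $\tau=\eta+\nu$ and $y=1-\eta+\nu$. The pure-loss channel $\mathcal E_\eta$ has $\nu=0$, and the quantum-limited amplifier has $\eta=1$. The channel is antidegradable exactly when $\eta\le1/2$, equivalently $y\ge\tau$ [16]. It is entanglement breaking exactly when $\eta\le0$ [17].

Call a state *smooth* if all moments of its photon number are finite. Equivalently, its Fock matrix elements decay faster than every power, or $\chi_\rho$ is a Schwartz function. These last two descriptions give the same Fréchet topology [18]. A *smooth curve* is a family of states $\rho_t$, $0\le t\le t_0$, that is $C^\infty$ in this topology. By (III.1), $\Phi$ maps smooth curves to smooth curves.

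**Definition.** Let $0<\lambda<1$. A smooth state $\rho$ is a *critical point with multiplier $\lambda$* if every smooth curve with $\rho_0=\rho$ satisfies

$$\liminf_{t\downarrow0}\frac{L_\lambda(\rho_t)-L_\lambda(\rho)}{t}\ge0. \tag{III.2}$$

This is the Karush–Kuhn–Tucker condition for minimizing $S(\Phi(\rho))$ subject to $S(\rho)\ge S_0$. It is one-sided because $\rho$ may have a kernel. Along a curve that extends to $t<0$, it forces the derivative, if it exists, to vanish. We leave out $\lambda\ge1$ because $L_\lambda$ is then convex, so that stationarity already implies global minimality.

Let $\omega_N$ be the thermal state of mean photon number $N\ge0$. Then $\Phi(\omega_N)=\omega_{N'}$ with $N'=\tau N+\nu$, and

$$N'\ge\tau N,\qquad N'+1\ge\tau(N+1). \tag{III.3}$$

At least one inequality is strict, since the two gaps add up to $y$. For $N>0$ set

$$\beta(N)=\ln\frac{N+1}{N},\qquad \lambda(N)=\frac{\tau\beta(N')}{\beta(N)}.$$

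Then $\Phi^*(\ln\omega_{N'})-\lambda(N)\ln\omega_N$ is a constant, so $\lambda(N)$ is the multiplier belonging to $\omega_N$.

**Lemma 1.** *The function $\lambda(N)$ is strictly increasing. Its range is $(0,1)$ if $\nu>0$, and $(\eta,1)$ if $\nu=0$.*

*Proof.* Let $\kappa(N)=N(N+1)\beta(N)=\int_0^1\big(\frac{\theta}{N}+\frac{1-\theta}{N+1}\big)^{-1}d\theta$. By (III.3), $\kappa(N')>\tau\kappa(N)$. Hence $\frac{d}{dN}\ln\lambda(N)=1/\kappa(N)-\tau/\kappa(N')>0$. The limits at $0$ and $\infty$ are immediate. ∎

Our main results concern gauge-covariant channels.

**Theorem 2.** *Let $\eta>1/2$. For infinitely many integers $k\ge1$ there is $s_k>0$ with the following property. For each $S_0\in(0,s_k)$, the channel $\Phi$ has a Fock-diagonal critical point $\rho$ with $S(\rho)=S_0$ and $\langle k|\rho|k\rangle>1/2$. This state is not Gaussian, and it has full rank unless $\Phi$ is quantum limited.*

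Different $k$ give different states, so the number of non-Gaussian critical points of entropy $S_0$ is unbounded as $S_0\to0$.

**Theorem 3.** *Let $\eta\le1/2$ and $n\ge1$, and suppose that $\lambda\ge\eta$ or $\nu=0$. Then every critical point of $\Phi^{\otimes n}$ with multiplier $\lambda$ is a displacement of $\omega_N^{\otimes n}$ for some $N\ge0$.*

The hypothesis covers all multipliers for entanglement-breaking channels and for pure loss with $\eta\le1/2$. It covers $\lambda\ge1/2$ for every antidegradable channel.

A single-mode state is *passive* if it is Fock diagonal with non-increasing eigenvalues.

**Theorem 4.** *Consider a single mode, and let $\nu>0$.*

*(a) Every passive critical point is thermal.*

*(b) Suppose also that $\eta<1$, and let $\rho$ be smooth, Fock diagonal and not passive. Then there are $c>0$ and a smooth curve $\rho_t$ of states unitarily equivalent to $\rho_0=\rho$, with $S(\Phi(\rho_t))\le S(\Phi(\rho))-ct^2$ for small $t$.*

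Part (a) is the finite-channel version of the statement sought in [1]. Part (b) shows that the full-rank critical points of Theorem 2 are not local minima.

## IV. Non-Gaussian critical points

We write $H$ for Shannon entropy and $D$ for relative entropy. By gauge covariance, the Fock diagonal of $\Phi(X)$ depends only on that of $X$, and $\Phi(|j\rangle\langle j|)$ is diagonal. Call its distribution $Q_j$. Factoring $\Phi$ as pure loss followed by a quantum-limited amplifier of gain $1+\nu$ gives

$$\sum_mQ_j(m)z^m=\frac{\gamma(z)^j}{1+\nu-\nu z},\qquad \gamma(z)=\frac{1-\eta+\eta z}{1+\nu-\nu z}. \tag{IV.1}$$

Thus $Q_j$ is the law of a sum $Y_0+\dots+Y_j$ of independent nonnegative integers. Here $Y_0$ is geometric, and each of the others has generating function $\gamma$, mean $\tau$ and variance $\tau y$. For an input distribution $p$ put

$$q=\sum_jp_jQ_j,\qquad h_p(j)=-\sum_mQ_j(m)\ln q_m .$$

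We first need the behaviour of the entropy along curves that leave the diagonal.

**Lemma 2.** *Let $\sigma_t$ be a smooth curve starting at a Fock-diagonal state $\sigma$ whose eigenvalues $q_m$ have support $F$. Assume $-\ln q_m=O(m+1)$ on $F$. Let $v_m=\langle m|\dot\sigma_0|m\rangle$, which is nonnegative off $F$, and $w=\sum_{m\notin F}v_m$. Then*

$$S(\sigma_t)=S(\sigma)+wt\ln(1/t)+O(t).$$

*If $w=0$, then $S(\sigma_t)=S(\sigma)-t\sum_{m\in F}v_m\ln q_m+o(t)$.*

*Proof.* Write $\sigma_t=\sigma+tV(t)$, where $V(t)=\dot\sigma_0+O(t)$ in every seminorm. Let $\phi(x)=-x\ln x$. We first treat the entropy $\sum_m\phi(q_m+tV_{mm})$ of the diagonal of $\sigma_t$.

For $m\in F$, concavity puts the slope of every chord of $\phi$ from $q_m$ to a point of $[0,1]$ between $-1$ and $-\ln q_m$. By dominated convergence, these terms change by $-t\sum_Fv_m(1+\ln q_m)+o(t)$. Also $\sum_Fv_m=-w$. The remaining terms add up to

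$$(w+O(t))\,t\ln(1/t)+t\sum_{m\notin F}\phi(V_{mm}(t)).$$

The last sum is bounded, and tends to zero if $w=0$. So both claims hold for the diagonal.

It remains to bound $C_t=S(\operatorname{diag}\sigma_t)-S(\sigma_t)\ge0$. Let $G$ be the diagonal state with $G_m\propto(m+1)^{-2}$. Fix $\delta>0$ and let $d=(1-\delta t)\sigma+\delta tG$. Since $d$ is diagonal, $C_t\le D(\sigma_t\|d)$. The sandwiched Rényi bound $D(\sigma_t\|d)\le\ln\operatorname{Tr}(\sigma_td^{-1/2}\sigma_td^{-1/2})$ [19] then gives

$$\frac{C_t}{t}\le\sum_{l,m}\big|(V(t)+\delta\sigma-\delta G)_{lm}\big|^2\,\frac{t}{\sqrt{d_ld_m}} .$$

The last factor is at most $1/(\delta\sqrt{G_lG_m})$, so the series is dominated and $C_t=O(t)$. That factor also tends to zero unless $l,m\notin F$.

If $w=0$, the block of $\dot\sigma_0$ on the kernel of $\sigma$ is positive with zero trace, so it vanishes. Dominated convergence gives $\limsup C_t/t\le\delta$, and $\delta$ is arbitrary. ∎

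For the rest of this section let $\eta>1/2$. Given $k\ge1$, let $F$ be the support of $Q_k$. It is $\{0,\dots,k\}$ for pure loss, $\{k,k+1,\dots\}$ for the quantum-limited amplifier, and all nonnegative integers otherwise. In each case $-\ln Q_k(m)=O(m+1)$ on $F$, and $Q_j$ is supported in $F$ when $j\in F$. Moreover, for some $c_k\in(0,1]$,

$$Q_j(F^c)\ge c_k\qquad(j\notin F). \tag{IV.2}$$

One can take $\eta^{k+1}$ for pure loss and $(1+\nu)^{-k}$ for the amplifier. Write $h^{(k)}$ for $h_p$ when $p$ is the point mass at $k$. The threshold enters in the next lemma.

**Lemma 3.** *For infinitely many $k$, we have $h^{(k)}(j)>h^{(k)}(k)$ for all $j\in F\setminus\{k\}$.*

*Proof.* We have $h^{(k)}(j)=H(Q_j)+D(Q_j\|Q_k)$. Adding an independent variable does not decrease entropy, so the claim holds for $j>k$.

By (IV.1), $Q_k$ is a convolution of Bernoulli and geometric laws, so $K=-\ln Q_k$ is convex on $F$. Thus $K(x+u+v)+K(x)\ge K(x+u)+K(x+v)$ for $u,v\ge0$. Taking expectations with $x=Y_0+\dots+Y_j$, $u=Y_{j+1}$ and $v=Y_{j+2}$ shows that $h^{(k)}$ is convex on $F$. It therefore suffices to treat $j=k-1$, that is, to show

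$$D(Q_{k-1}\|Q_k)>H(Q_k)-H(Q_{k-1}). \tag{IV.3}$$

Apply $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ with $f(m)=-x(m-k\tau-\nu)$ and $x=1/(ky)$. This gives

$$D(Q_{k-1}\|Q_k)\ge\tau x-\tfrac12k\tau yx^2-O(x^2+kx^3)=\frac{\tau}{2yk}-O(k^{-2}).$$

On the other hand, $H(Q_k)\le\frac12\ln\big(2\pi e(\operatorname{Var}Q_k+\frac1{12})\big)=\frac12\ln k+O(1)$. Hence

$$\liminf_{k\to\infty}k\,[H(Q_k)-H(Q_{k-1})]\le\tfrac12 .$$

Since $\eta>1/2$ means $\tau>y$, (IV.3) holds for infinitely many $k$. ∎

*Proof of Theorem 2.* Fix $k$ as in Lemma 3. For $0<\delta<1/2$, let $\mathcal C$ be the set of distributions on $F$ with $\sum_{j\ne k}2^jp_j\le\delta$. It is compact in $\ell^1$. The functions $H(p)$ and $H(q)$ are continuous on it, because the means are bounded.

*A uniform gap.* For $p\in\mathcal C$ we have $q\ge(1-\delta)Q_k$, and so

$$h_p\le h^{(k)}-\ln(1-\delta). \tag{IV.4}$$

Choose $z>1$ with $\nu(z-1)<1$ and $\gamma(z)\le2$. By (IV.1), $\sum_mq_mz^m\le C$, with $C$ independent of $p$ and $\delta$. Thus $h_p(j)\ge\tau j\ln z-\ln C$, which controls large $j$. For each fixed $j$, Fatou's lemma shows that $h_p(j)$ is lower semicontinuous in $p$. Together with Lemma 3 and (IV.4), these facts let us fix $\delta$ and $c>0$ so that

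$$h_p(j)-h_p(k)\ge c|j-k|\qquad(p\in\mathcal C,\ j\in F). \tag{IV.5}$$

*The Lagrange equation.* Let $p^\lambda$ be the distribution on $F$ proportional to $e^{-h_p(j)/\lambda}$. By (IV.5) there is $\lambda_0\in(0,c_k)$ such that $p^\lambda\in\mathcal C$ for all $p\in\mathcal C$ and $\lambda\le\lambda_0$. Also, $H(p^\lambda)$ is continuous in $\lambda$ and tends to zero with $\lambda$. For a fixed $j\in F\setminus\{k\}$, (IV.4) bounds $p^{\lambda_0}_j$ below uniformly in $p$. Hence $s_k=\inf_{p\in\mathcal C}H(p^{\lambda_0})$ is positive.

Let $0<S_0<s_k$. For every $p\in\mathcal C$, some $\lambda<\lambda_0$ has $H(p^\lambda)=S_0$. In particular, the compact set $\{p\in\mathcal C:H(p)=S_0\}$ is nonempty. Let $p$ minimize $H(q)$ on it, choose $\lambda$ accordingly, and let $q^\lambda$ be the output of $p^\lambda$. Then

$$H(q)\le H(q^\lambda)\le\sum_jp^\lambda_jh_p(j)=H(q)-\lambda D(p\|p^\lambda).$$

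The second step is $D(q^\lambda\|q)\ge0$. The third uses $H(p^\lambda)=H(p)$ and $\sum_jp_jh_p(j)=H(q)$. Therefore $p=p^\lambda$, which says that

$$h_p(j)+\lambda\ln p_j\ \text{ is constant on }F. \tag{IV.6}$$

*Criticality among all states.* The state $\rho=\sum_jp_j|j\rangle\langle j|$ is smooth, and both $p$ and $q$ have support $F$. By $q\ge Q_k/2$ and (IV.6), both satisfy the growth hypothesis of Lemma 2.

Take a smooth curve from $\rho$. Let $v,w$ be its data in Lemma 2, and $v',w'$ those of the output curve. Then $v'=\sum_jv_jQ_j$, so $w'\ge c_kw$ by (IV.2).

If $w>0$, then $w'>\lambda w$, and the quotient in (III.2) tends to $+\infty$. If $w=0$, then $v$ vanishes off $F$ and $w'=0$. The quotient then tends to $\sum_Fv_j(h_p(j)+\lambda\ln p_j)$, which is zero by (IV.6).

So $\rho$ is critical. It is not Gaussian, because a Fock-diagonal Gaussian state is thermal, whereas $p_k>1/2>p_0$. ∎

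## V. Monotonicity along a thermalizing flow

In this section and the next, $\Phi$ stands for $\Phi^{\otimes n}$. For $0\le\theta\le1$, bounded $Z$ and trace-class $X$, define

$$\|Z\|_{\rho,\theta}^2=\operatorname{Tr}\rho\big[(1-\theta)Z^\dagger Z+\theta ZZ^\dagger\big],$$

$$J_\theta(X,\rho)=\sup_Z\Big\{2\operatorname{Re}\operatorname{Tr}Z^\dagger X-\|Z\|^2_{\rho,\theta}\Big\}=\sum_{l,m}\frac{|X_{lm}|^2}{(1-\theta)p_m+\theta p_l}. \tag{V.1}$$

The sum is taken in an eigenbasis of $\rho$, with eigenvalues $p_l$ and the convention $0/0=0$. By the Kadison–Schwarz inequality, no channel increases $J_\theta$. An antidegradable BGC allows the value of $\theta$ to change. Let $\eta_+=\max(\eta,0)$ and

$$\mathcal R=\{(\theta,\theta')\in[0,1]^2:\ \theta'\ge\eta_+\theta,\ \ 1-\theta'\ge\eta_+(1-\theta)\}.$$

**Lemma 4.** *If $\eta\le1/2$ and $(\theta,\theta')\in\mathcal R$, then $J_{\theta'}(\Phi(X),\Phi(\rho))\le J_\theta(X,\rho)$.*

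*Proof.* By (V.1) it suffices to prove $\|\Phi^*(Z)\|^2_{\rho,\theta}\le\|Z\|^2_{\Phi(\rho),\theta'}$. This is affine in $(\theta,\theta')$, so we check the four corners of $\mathcal R$. The corners $(0,0)$ and $(1,1)$ are Kadison–Schwarz. The corners $(0,1-\eta_+)$ and $(1,\eta_+)$ follow by applying

$$\Phi^*(Z)^\dagger\Phi^*(Z)\le\eta_+\Phi^*(Z^\dagger Z)+(1-\eta_+)\Phi^*(ZZ^\dagger) \tag{V.2}$$

to $Z$ and to $Z^\dagger$.

By Kaplansky's density theorem it suffices to prove (V.2) for finite sums $Z=\sum_ic_iW(\xi_i)$. Put $V_i=c_i\Phi^*(W(\xi_i))$ and $u=u_{ij}=\bar\xi_i\cdot\xi_j$. The Weyl relations and (III.1) give

$$\Phi^*(Z^\dagger Z)=\sum_{i,j}e^{(1-\eta)u+\nu\bar u}\,V_i^\dagger V_j,\qquad \Phi^*(ZZ^\dagger)=\sum_{i,j}e^{(1-\eta)\bar u+\nu u}\,V_jV_i^\dagger .$$

They also give $V_i^\dagger V_j=e^{\tau(u-\bar u)}V_jV_i^\dagger$. Hence the following operator can be written in two ways:

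$$M=\sum_{i,j}e^{-\eta u+\nu\bar u}\,V_i^\dagger V_j=\sum_{i,j}e^{-\eta\bar u+\nu u}\,V_jV_i^\dagger .$$

If $f(u,\bar u)$ has nonnegative Taylor coefficients, the Schur product theorem shows that $\sum fV_i^\dagger V_j$ and $\sum fV_jV_i^\dagger$ are positive. Because $|\eta|\le1-\eta$, this applies to both

$$e^{\nu u}\big(e^{(1-\eta)\bar u}-e^{-\eta\bar u}\big)\qquad\text{and}\qquad e^{\nu\bar u}\big(\eta_+e^{(1-\eta)u}+(1-\eta_+)e^{-\eta u}\big)-1 .$$

The first gives $M\le\Phi^*(ZZ^\dagger)$. The second gives $\Phi^*(Z)^\dagger\Phi^*(Z)\le\eta_+\Phi^*(Z^\dagger Z)+(1-\eta_+)M$. Together they prove (V.2). ∎

Fix $N\ge0$. For smooth $\rho$ and $1\le j\le n$, let

$$X_j=(N+1)\hat a_j\rho-N\rho\,\hat a_j,\qquad\text{so that}\qquad \chi_{X_j}=-\big(\partial_{\bar\xi_j}+(N+\tfrac12)\xi_j\big)\chi_\rho. \tag{V.3}$$

Since $N'+\frac12=\tau(N+\frac12)+\frac y2$, (III.1) gives

$$(N'+1)\hat a_j\Phi(\rho)-N'\Phi(\rho)\,\hat a_j=\sqrt\tau\,\Phi(X_j). \tag{V.4}$$

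Define

$$A_\rho(\theta)=\sum_jJ_\theta(X_j,\rho),\qquad B_\rho(\theta)=\sum_jJ_\theta(\Phi(X_j),\Phi(\rho)).$$

In an eigenbasis of $\rho$ we have $(X_j)_{lm}=(\hat a_j)_{lm}d_{lm}$, where $d_{lm}=(N+1)p_m-Np_l$. Pairs with $p_l=p_m=0$ contribute nothing and are omitted. Finite energy then shows that $A_\rho$, and by (V.4) also $B_\rho$, is finite and convex on $(0,1)$.

From now on $\rho_t$ denotes the Ornstein–Uhlenbeck flow toward $\omega_N^{\otimes n}$,

$$\chi_{\rho_t}(\xi)=\chi_\rho(e^{-t/2}\xi)\,e^{-(N+1/2)(1-e^{-t})|\xi|^2}.$$

This is a smooth curve. Its generator has jump operators $\hat a_j$ and $\hat a_j^\dagger$, with rates $N+1$ and $N$. By (III.1), $\Phi(\rho_t)$ follows the same flow with $N'$ in place of $N$.

**Lemma 5.** *Let $E_s=\sum_j\operatorname{Tr}\rho_s\hat a_j^\dagger\hat a_j-nN$. For every gauge-covariant BGC and every $\lambda$,*

$$L_\lambda(\rho_t)-L_\lambda(\rho)=\int_0^t\!\left[\tau\!\int_0^1\frac{B_{\rho_s}(\theta)-E_s}{N'+\theta}\,d\theta-\lambda\!\int_0^1\frac{A_{\rho_s}(\theta)-E_s}{N+\theta}\,d\theta\right]ds. \tag{V.5}$$

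*Both inner integrals converge absolutely for almost every $s$.*

*Proof.* Let $\phi_\delta(x)=\phi(x+\delta)-\phi(\delta)$, which increases to $\phi(x)$ as $\delta\downarrow0$. In an eigenbasis of $\rho_s$,

$$\frac{d}{ds}\operatorname{Tr}\phi_\delta(\rho_s)=-\operatorname{Tr}\dot\rho_s\ln(\rho_s+\delta)=\sum_{j,l,m}|(\hat a_j)_{lm}|^2\,d_{lm}\ln\frac{p_m+\delta}{p_l+\delta}.$$

As $\delta\downarrow0$, each term keeps its sign and grows in modulus. A term is negative only if $0<d_{lm}\le p_m<p_l$, and its modulus is then at most $|(\hat a_j)_{lm}|^2p_l$. So the negative terms have a bounded sum. We may therefore integrate over $s$ and let $\delta\downarrow0$ by monotone convergence.

Next, $\sum|(\hat a_j)_{lm}|^2d_{lm}=E_s$, and

$$d_{lm}\ln\frac{p_m}{p_l}=\int_0^1\left(\frac{d_{lm}^2}{(1-\theta)p_m+\theta p_l}-d_{lm}\right)\frac{d\theta}{N+\theta},$$

where the integrand has constant sign. Thus

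$$S(\rho_t)-S(\rho)=\int_0^t\!\int_0^1\frac{A_{\rho_s}(\theta)-E_s}{N+\theta}\,d\theta\,ds .$$

The left side is finite, so the integral converges absolutely. At the output, $N$, $A$ and $E_s$ are replaced by $N'$, $\tau B$ and $\tau E_s$, by (V.4). ∎

**Lemma 6.** *Under the hypotheses of Theorem 3 there are $N\ge0$, $c>0$ and increasing homeomorphisms $\theta(r),\theta'(r)$ of $[0,1]$ with the following properties. The point $(\theta(r),\theta'(r))$ is interior to $\mathcal R$ for $0<r<1$. For every smooth $\rho$,*

$$L_\lambda(\rho_t)-L_\lambda(\rho)\le-c\int_0^t\Delta(\rho_s)\,ds,\qquad \Delta(\rho)=\int_0^1\big[A_\rho(\theta(r))-B_\rho(\theta'(r))\big]dr. \tag{V.6}$$

The integrand of $\Delta$ is nonnegative by Lemma 4, so $L_\lambda$ is non-increasing along the flow.

*Proof.* Suppose first that $\lambda=\lambda(N)$ for some $N>0$. Then $\lambda\ge\eta_+$, by hypothesis or by Lemma 1. With $\beta=\beta(N)$ and $\beta'=\beta(N')$, set

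$$\theta(r)=N(e^{\beta r}-1),\qquad \theta'(r)=N'(e^{\beta'r}-1).$$

Substitute these in the two inner integrals of (V.5). The measures become $\beta\,dr$ and $\beta'dr$. Since $\lambda\beta=\tau\beta'$, the terms $E_s$ cancel, and (V.6) holds with equality and $c=\tau\beta'$.

The slope of the curve is

$$\frac{d\theta'}{d\theta}=\lambda\left(\frac{N'}{\tau N}\right)^{1-r}\left(\frac{N'+1}{\tau(N+1)}\right)^{r}.$$

By (III.3) it exceeds $\lambda$, and hence $\eta_+$, for $0<r<1$. Integrating from each endpoint shows that the curve is interior to $\mathcal R$.

By Lemma 1, the only remaining case is pure loss with $\lambda\le\eta\le1/2$. Take $N=0$ and $\theta(r)=\theta'(r)=r$. For a pure-loss channel of *any* transmissivity $x\in(0,1)$, (V.5) with multiplier $x$ reads

$$\big[S(\mathcal E_x\rho_t)-xS(\rho_t)\big]-\big[S(\mathcal E_x\rho)-xS(\rho)\big]=-x\int_0^t\!\int_0^1\frac{A_{\rho_s}(\theta)-B_{\rho_s}(\theta)}{\theta}\,d\theta\,ds. \tag{V.7}$$

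The integrand is nonnegative by Kadison–Schwarz. Taking $x=\eta$ proves (V.6) for $\lambda=\eta$, with $c=\eta$. For smaller $\lambda$, write

$$L_\lambda=\frac\lambda\eta L_\eta+\Big(1-\frac\lambda\eta\Big)S\circ\Phi .$$

Then (V.6) follows with $c=\lambda$, once we know that $f(x)=S(\mathcal E_x\rho)$ is nondecreasing on $(0,1/2]$.

The function $f$ is concave. For one mode this is Theorem 2 of [15]. For $n$ modes, apply (V.7) to $\mathcal E_b\rho$ with $e^{-t}=x$. This gives $(1+x)f(bx)\ge f(bx^2)+xf(b)$, which is the concavity inequality at the geometric mean of any two points. It suffices because $f$ is continuous.

Finally, $f(x)\le f(1-x)$ for $x<1/2$, since an antidegradable channel has nonpositive coherent information. A concave function with this property is nondecreasing on $(0,1/2]$. ∎

## VI. Proof of Theorem 3

Let $\rho$ be critical and $\sigma=\Phi(\rho)$. Take $N$, $\theta(r)$ and $\theta'(r)$ from Lemma 6.

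*The deficit vanishes.* As a supremum of continuous functions, $A_{\rho_s}(\theta)$ is lower semicontinuous in $s$. The output flow at time $s$ is a BGC of gain $e^{-s}$ that fixes $\omega_{N'}^{\otimes n}$. Applying (V.4) and the monotonicity of $J_\theta$ to that channel gives $B_{\rho_s}(\theta)\le e^{-s}B_\rho(\theta)$. Fatou's lemma now yields

$$\liminf_{s\downarrow0}\Delta(\rho_s)\ge\Delta(\rho).$$

Comparing (III.2) with (V.6) gives $\Delta(\rho)=0$. By continuity in $r$, we have $A_\rho(\theta(r))=B_\rho(\theta'(r))$ for all $0<r<1$.

*The operators $X_j$ commute with $\rho$.* For $r_1,r_2$ near $1/2$, the point $(\theta(r_1),\theta'(r_2))$ lies in $\mathcal R$. Hence

$$A_\rho(\theta(r_1))\ge B_\rho(\theta'(r_2))=A_\rho(\theta(r_2)).$$

Exchanging $r_1$ and $r_2$ shows that $A_\rho$ and $B_\rho$ are each constant on an interval. Every term of (V.1) is convex in $\theta$, and strictly so unless $X_{lm}=0$ or $p_l=p_m$. Thus $X_j$ commutes with $\rho$ and vanishes on its kernel. The same holds for $\Phi(X_j)$ and $\sigma$.

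*They are multiples of $\rho$.* For such operators, $J=J_\theta$ does not depend on $\theta$, and $J(Y_1+iY_2,\rho)=J(Y_1,\rho)+J(Y_2,\rho)$ for Hermitian $Y_1,Y_2$. Let $Y$ be the real or imaginary part of some $X_j$. Each such $Y$ satisfies $J(\Phi(Y),\sigma)\le J(Y,\rho)$. These inequalities add up to an equality, so each is an equality.

Choose an orthonormal basis $e_l$ diagonalizing $\rho$ and $Y$, and a basis $e'_m$ diagonalizing $\sigma$ and $\Phi(Y)$. Write the eigenvalues of $Y$ as $p_lf_l$, and those of $\Phi(Y)$ as $q_mf'_m$, where $q_m$ are the eigenvalues of $\sigma$. Consider the probability distribution

$$\pi(l,m)=p_l\,\langle e'_m|\Phi(|e_l\rangle\langle e_l|)|e'_m\rangle .$$

Under $\pi$ we have $f'=\mathbb E[f\,|\,m]$ and $\mathbb Ef'^2=\mathbb Ef^2<\infty$. Therefore $f_l=f'_m$ almost surely. If $f$ took two values on the support of $\rho$, two inputs would have orthogonal outputs.

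This cannot happen. Since $y\ge\tau$, (III.1) shows that the Wigner function of an output is a rescaled Husimi function, possibly convolved with a Gaussian. It is therefore positive almost everywhere, and any two outputs have positive overlap. So $f$ is constant, and $X_j=\alpha_j\rho$ for some $\alpha\in\mathbb C^n$.

*The state is displaced thermal.* By (V.3), the function

$$T(\xi)=\chi_\rho(\xi)\exp\big[(N+\tfrac12)|\xi|^2+\alpha\cdot\bar\xi-\bar\alpha\cdot\xi\big]$$

is holomorphic. It is also antiholomorphic, because $T(-\xi)=\overline{T(\xi)}$. Hence $T=1$, and $\rho=W(\alpha)\omega_N^{\otimes n}W(\alpha)^\dagger$. ∎

## VII. Passive and non-passive inputs

We return to one mode and to the notation of Section IV. Let $P_j$ be the distribution with generating function $\gamma(z)^j/(1+\nu-\nu z)^2$. For an input distribution $p$ put

$$b_j=(j+1)p_{j+1},\qquad w_j=(j+1)(p_j-p_{j+1}),$$

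and define $b'_m,w'_m$ from $q$ in the same way. We have $\gamma(z)-1=\tau(z-1)/(1+\nu-\nu z)$ and $d\gamma/dz=\tau/(1+\nu-\nu z)^2$. Comparing generating functions gives

$$Q_{j+1}(m)-Q_j(m)=\tau\,[P_j(m-1)-P_j(m)], \tag{VII.1}$$

$$(b'_m,w'_m)=\sum_jP_j(m)\,(\tau b_j+\nu w_j,\ w_j). \tag{VII.2}$$

*Proof of Theorem 4(a).* Since $q\ge p_0Q_0$ and $\nu>0$, we have $-\ln q_m=O(m+1)$ for all $m$. Consider the segment from $\rho$ toward $|j\rangle\langle j|$. By Lemma 2, the output entropy has derivative $h_p(j)-H(q)$ along it. The input entropy has derivative $-\ln p_j-H(p)$, which is $+\infty$ if $p_j=0$.

Criticality thus forces $p_j>0$. The segment then extends backward, so $h_p(j)+\lambda\ln p_j$ is constant in $j$. In particular $-\ln p_j=O(j+1)$, which already excludes super-exponential decay. Taking differences and using (VII.1), we obtain

$$\lambda\ln\frac{p_j}{p_{j+1}}=\tau\sum_mP_j(m)\ln\frac{q_m}{q_{m+1}}. \tag{VII.3}$$

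Choose $N$ with $\lambda(N)=\lambda$. For $b>0$ and $w\ge0$ let

$$\psi_N(b,w)=(b-Nw)\big[\beta(N)-\ln(1+w/b)\big].$$

By (VII.2), $b'_m-N'w'_m=\tau\sum_jP_j(m)(b_j-Nw_j)$. With (VII.3) this gives

$$\sum_m\psi_{N'}(b'_m,w'_m)=\lambda\sum_j\psi_N(b_j,w_j). \tag{VII.4}$$

The sums converge absolutely because $\rho$ is smooth.

Now $\psi_N=(u-v)\ln(u/v)$ with $u=(N+1)b$ and $v=N(b+w)$. So $\psi_N$ is homogeneous and convex, and strictly subadditive except on proportional pairs. Passivity gives $w_j\ge0$, and we claim that

$$\sum_m\psi_{N'}(b'_m,w'_m)\le\sum_j\psi_{N'}(\tau b_j+\nu w_j,\,w_j)\le\lambda\sum_j\psi_N(b_j,w_j).$$

The first inequality is subadditivity applied to (VII.2). The second holds term by term. It is an equality if $w_j=0$. Otherwise, with $M=b_j/w_j$, the difference of the two sides is

$$w_j\,\beta(M)\,(M-N)\big(\lambda(M)-\lambda(N)\big),$$

which is nonnegative by Lemma 1.

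By (VII.4), the first inequality is an equality. Since $\nu>0$, any two of the $P_j$ have overlapping supports. Hence all the pairs $(b_j,w_j)$ are proportional, so $p_{j+1}/p_j$ is constant. ∎

*Proof of Theorem 4(b).* Here $\gamma(0)>0$, so every $P_j(m)$ is positive and $-\ln q_m=O(m+1)$. Let $\tilde\rho_t=W(t)\rho W(t)^\dagger$ for real $t$. Its derivative at $0$ has entries $w_j/\sqrt{j+1}$ in positions $(j+1,j)$ and $(j,j+1)$, and no others. Choose a diagonal unitary $U$ with entries $\pm1$ such that $U_jU_{j+1}w_j=|w_j|$, and set $\rho_t=U\tilde\rho_tU$.

The outputs $\sigma_t$ and $\tilde\sigma_t$ of these two curves have the same diagonal. Also $S(\tilde\sigma_t)=S(\sigma)$, where $\sigma=\Phi(\rho)$. Hence

$$S(\sigma_t)-S(\sigma)=D(\tilde\sigma_t\|\sigma)-D(\sigma_t\|\sigma).$$

Let $\ell_m$ be $m+1$ times the logarithmic mean of $q_m$ and $q_{m+1}$. Expanding the displacement to second order gives

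$$D(\tilde\sigma_t\|\sigma)=-\operatorname{Tr}(\tilde\sigma_t-\sigma)\ln\sigma=\tau t^2\sum_m\frac{(w'_m)^2}{\ell_m}+o(t^2).$$

To treat $\sigma_t$, apply (VII.2) and the covariance $\Phi([\hat a^\dagger,\cdot\,])=\sqrt\tau\,[\hat a^\dagger,\Phi(\cdot)]$ to the uniform distribution on $\{0,\dots,j\}$. This yields

$$\Phi\Big(\frac{|j+1\rangle\langle j|}{\sqrt{j+1}}\Big)=\sqrt\tau\sum_mP_j(m)\frac{|m+1\rangle\langle m|}{\sqrt{m+1}} .$$

Now use data processing under $X\mapsto\Pi X\Pi\oplus\operatorname{Tr}(1-\Pi)X$, where $\Pi$ projects onto finitely many Fock levels. Expanding the finite-dimensional relative entropy, and then letting $\Pi$ increase, we find

$$\liminf_{t\to0}\frac{D(\sigma_t\|\sigma)}{t^2}\ge\tau\sum_m\frac{\big(\sum_jP_j(m)|w_j|\big)^2}{\ell_m}.$$

Since $\rho$ is not passive and $\sum_jw_j=1$, the sequence $w$ takes both signs. So $\sum_jP_j(m)|w_j|>|w'_m|$ for every $m$, and the claim follows. ∎

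## VIII. Extending the results to gauge-contravariant BGCs

A gauge-contravariant BGC sends $\chi_\rho(\xi)$ to $\chi_\rho(-\sqrt\tau\,\bar\xi)e^{-y|\xi|^2/2}$, where $y\ge1+\tau$. As in [1], we use the fact that its output is the transpose of the output of the gauge-covariant channel with the same $\tau$ and $y$. Transposition preserves the spectrum, so the two channels have the same $L_\lambda$ on any number of modes. The covariant channel has $\eta\le0$, so Theorem 3 applies for every $0<\lambda<1$. All critical points of a gauge-contravariant BGC are therefore displaced thermal states.

*Proof of Theorem 1.* The quantum-limited gauge-contravariant channels have just been treated. Pure loss with $\eta\le1/2$ is covered by Theorem 3. The remaining channels are pure loss with $\eta>1/2$ and the quantum-limited amplifiers. They are not antidegradable, and Theorem 2 gives them non-Gaussian critical points. ∎

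## IX. Conclusion

A non-identity phase-insensitive BGC can have only Gaussian critical points only if it is antidegradable, and for quantum-limited channels this condition is also sufficient. The threshold arises from two different computations. Removing a photon from a large Fock state lowers the output entropy by about $1/(2k)$, while costing about $\tau/(2yk)$ in relative entropy, and these balance at $y=\tau$. The operator inequality (V.2) holds in the complementary range $y\ge\tau$.

We have not completed the classification for noisy channels. The case left open is $\nu>0$ and $0<\lambda<\eta\le1/2$, where the curve in Lemma 6 can leave $\mathcal R$. We expect that there are no non-Gaussian critical points there either. Theorem 4 concerns only Fock-diagonal states, so it also remains open whether some channel has a non-Gaussian local minimum among all states of a given entropy. Finally, our results concern finite channels, and we have not classified the critical points of the infinitesimal functional of [1].
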